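\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\boldsymbol}
\allowdisplaybreaks

\title{\bf Variable selection via low-dimensional sub-problems:\\
an ordered importance threshold for independent Gaussian designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

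\begin{document}
\maketitle

\begin{abstract}
We study variable selection in the linear model with $n$ observations, $p$ independent
standard Gaussian covariates, $s$ active variables and Gaussian errors of variance
$\sigma^2$, where $s=o(n)$, $\log p=o(n)$ and $n=o(p)$. Let $b_1\ge\dots\ge b_s$ be the
absolute values of the non-zero coefficients and put
$H=\max_i(\sigma^2+\sum_{l\ge i}b_l^2)/b_i^2$. We prove upper and lower bounds that meet at
$n=2H\log(p/n)$. Above this value, stepwise regression and the Adaptive Subspace (AdaSub)
method, with a suitable $\ell_0$-penalty and for AdaSub a cap on the model size, estimate the
coefficients with squared error $o(\sigma^2)$. Stepwise regression followed by thresholding
recovers the active set under a beta-min condition that every method needs. If $n=p^{o(1)}$,
AdaSub itself recovers the active set, after a number of iterations that is nearly linear in
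$p$ and polynomial in $\sum_l b_l^2/b_s^2$. Below the threshold, for a randomly placed active
set, no sum of statistics of low-dimensional sub-problems estimates the indicator of the
active set with vanishing mean squared error. This class contains the low-degree polynomials.
The lower bound is not a statement about all polynomial-time algorithms.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many studies record far more explanatory variables than observations, and the analyst has to
decide which few of them matter. Comparing all models is out of reach, so practical methods
fit many small models and combine the results. It is natural to ask how many observations such
methods need, and which feature of the true model decides this.

We consider the linear model
\begin{equation}\label{eq:model}
Y=X\beta+\sigma\xi ,
\end{equation}
where $\sigma>0$ and all entries of $X\in\R^{n\times p}$ and $\xi\in\R^n$ are independent
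$N(0,1)$ variables. Let $\cP=\{1,\dots,p\}$, let $S_0=\{j\in\cP:\beta_j\ne0\}$ be the active
set and let $s=|S_0|\ge1$. A method is variable selection consistent if it returns $S_0$ with
probability tending to one.

The Adaptive Subspace (AdaSub) method of \citet{SKN} repeatedly draws a small set of
variables, finds the best model inside it and updates the sampling probabilities. Its authors
proved that it converges to the optimum of the selection criterion if the data have the
\emph{ordered importance property} (OIP). This requires an ordering of the variables of the
optimal model in which each one is selected whenever it is drawn together with its
predecessors. They left open the consistency of the method for growing $p$, its speed in
general, and its behaviour when the sub-problems are solved heuristically.

We answer these questions for model \eqref{eq:model}, and show that a quantitative form of
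ordered importance is also necessary for a large class of methods. Let
$b_1\ge\dots\ge b_s>0$ be the absolute values of the non-zero coefficients, and define
\begin{equation}\label{eq:H}
R_i=\sigma^2+\sum_{l\ge i}b_l^2,\qquad H_i=\frac{R_i}{b_i^2},\qquad H=\max_{1\le i\le s}H_i .
\end{equation}
Thus $1/H_i$ is the squared partial correlation between the response and the $i$-th most
important variable, given its predecessors. We call $H$ the \emph{ordered importance index}.
Suppose that $s=o(n)$, $\log p=o(n)$ and $n=o(p)$, and fix $\eps\in(0,1)$. The coefficients are
otherwise arbitrary.
\begin{enumerate}
\item If $n\ge(2+\eps)H\log(p/n)$, then stepwise regression estimates $\beta$ with squared error
$o(\sigma^2)$ in polynomial time. A thresholding step recovers $S_0$ under a beta-min condition
whose constant no method can improve (Theorem~\ref{thm:step} and Proposition~\ref{prop:it}).
\item At the same sample size AdaSub, with its original update rule, a suitable penalty and a
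cap on the model size, attains the same estimation error. For $n=p^{o(1)}$ it is variable
selection consistent, with an explicit bound on the number of iterations
(Theorem~\ref{thm:ada}).
\item If $n\le(2-\eps)H_i\log(p/n)$ and the active set is placed at random, then sums of
arbitrary statistics of sub-problems with at most $\min\{cH_i,(p/n)^c\}$ variables miss, in
mean square, essentially every active variable from the $i$-th onwards. This holds even if the
first $i-1$ variables are disclosed (Theorem~\ref{thm:low}).
\end{enumerate}
To our knowledge the third statement is new even for equal coefficients when $s$ is a power of
$p$.

Section~\ref{sec:background} reviews earlier work and Section~\ref{sec:methods} describes the
methods. The theorems and the ideas behind them are given in Section~\ref{sec:limit}, followed
by examples in Section~\ref{sec:examples} and a discussion in Section~\ref{sec:discussion}. The
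proofs are in the appendix.

\section{Background and motivation}\label{sec:background}

Criteria with an $\ell_0$-penalty, such as the extended BIC (EBIC) of \citet{Chen}, are
consistent under weak conditions. For arbitrary designs, however, even approximate subset
selection is intractable under standard complexity assumptions \citep{FKT}.
Model~\eqref{eq:model} is the usual benchmark for the difficulty that remains when the design
is as favourable as possible.

For convex methods the answer depends on $s$. The Lasso needs about $2s\log(p-s)$ observations
to recover the signed support \citep{Wain}, and basis pursuit needs about $2s\log(p/n)$ in the
noiseless problem \citep{DT}. Unequal coefficients do not lower these numbers.
\citet{NT} obtain rate-optimal selection by debiasing and thresholding a convex estimator, and
sharp thresholds for the sequence model are given by \citet{BNST}.

Greedy methods can profit from unequal coefficients, because each variable that is found
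lowers the noise level for the rest. This is the principle of successive cancellation in
communication. Ratios of the form $H_i$ occur in the work of \citet{FRG}, where the order of the
powers is known to the decoder, and of \citet{JB}, where the powers are designed.
\citet{Joseph} analyses orthogonal matching pursuit for random designs, and \citet{Zhang}
analyses forward--backward selection under sparse eigenvalue conditions. Our upper bounds rest
on the same principle, and use no knowledge of the order, the magnitudes, $s$ or $\sigma$.

For methods built from sub-problems, the available theory assumes that the relevant variables
remain visible in those sub-problems. Examples are partial faithfulness \citep{BKM}, the
detectability conditions for random subspace ensembles \citep{TF}, and OIP. We derive what is
needed from the model.

With equal coefficients and a large signal-to-noise ratio, far fewer than $2s\log(p/s)$
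observations suffice if computation is free \citep{RXZ,GZ22}. It is widely believed that
efficient algorithms cannot close this gap. \citet{GZ22} support this by an overlap gap
property, up to a constant factor in $n$. Another standard form of evidence is the failure of
low-degree polynomials \citep{Hop,SW}. For equal coefficients, $s=p^{\vartheta}$ and
$n=\varrho\,s\log(p/s)$, \citet{FP} find the low-degree threshold in $\varrho$ for
\emph{detecting} a signal; see also \citet{AV}. That threshold tends to $2$ as
$\vartheta\to0$, but it is smaller for every $\vartheta>0$, so it does not settle the constant
for \emph{recovering} the signal. We treat recovery directly. We use the cumulant method of
\citet{SW} in its dual form \citep[compare][]{SoW}, for functions of low coordinate degree
\citep{Hop,Kun}. This class is a literal formalization of aggregating low-dimensional
sub-problems.

\section{The methods}\label{sec:methods}

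\subsection{Notation and assumptions}

We write $X_j$ for the $j$-th column of $X$ and $X_S$ for the columns in $S\subseteq\cP$. The
least squares estimator in model $S$, padded with zeros, is $\hat\beta^S$, and its residual sum
of squares is $\RSS(S)$. The \emph{gain} of $j\notin S$ is
\[
g(S,j)=n\log\frac{\RSS(S)}{\RSS(S\cup\{j\})}.
\]
Limits are taken as $p\to\infty$, where $n$, $\beta$ and $\sigma$ may depend on $p$. Our
asymptotic statements assume
\begin{equation}\label{eq:A}
s=o(n),\qquad \log p=o(n),\qquad n=o(p). \tag{A}
\end{equation}
We fix $\eps\in(0,1)$ and put
\begin{equation}\label{eq:IC}
L=\log(p/n),\qquad \lambda=(2+\eps/2)L,\qquad \IC(S)=n\log\RSS(S)+\lambda|S| .
\end{equation}
For $n=p^{o(1)}$ this is an EBIC whose parameter tends to $1+\eps/4$. For $V\subseteq\cP$, let
$f(V)$ minimize $\IC$ over the subsets of $V$ with at most $\bar k=\lfloor\eps n/160\rfloor$
elements. Ties are always broken by a fixed order. The optimal model is $S^*=f(\cP)$.

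Besides $H$ we need the quantities
\[
G=\max_{1\le i\le s}\frac{\sigma^2}{b_i^2}\Big(\sqrt{\log p}+\sqrt{\log(s-i+1)}\Big)^2,
\qquad Q=\frac{\|\beta\|^2}{b_s^2}.
\]
The first compares the small coefficients with the noise. The second measures the spread of the
coefficients. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on
$\eps$ and may change between occurrences.

\subsection{The algorithms}

\paragraph{Algorithm 1 (AdaSub; \citealp{SKN}).}
Choose an initial search size $1\le q<p$ and a learning rate $1\le K\le p$, and set
$r_j^{(0)}=q/p$. For $t=1,\dots,T$:
\begin{enumerate}
\item[(a)] Form $V^{(t)}$ by including each $j\in\cP$ independently with probability
$r_j^{(t-1)}$.
\item[(b)] Compute $S^{(t)}=f(V^{(t)})$.
\item[(c)] Set $r_j^{(t)}=\big(q+K\sum_{i\le t}1_{S^{(i)}}(j)\big)\big/
\big(p+K\sum_{i\le t}1_{V^{(i)}}(j)\big)$.
\end{enumerate}
The best sampled model $\hat S_{\rm b}$ minimizes $\IC$ among $S^{(1)},\dots,S^{(T)}$.

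In the \emph{forward version}, step (b) is replaced by forward selection inside $V^{(t)}$. It
starts from the empty model and adds the variable of largest gain as long as that gain exceeds
$\lambda$.

\paragraph{Algorithm 2 (stepwise regression; \citealp{Efr}).}
Start with $S=\emptyset$ and repeat the following step. If some $j\in S$ has
$g(S\setminus\{j\},j)\le\lambda-1$, remove it. Otherwise, if some $j\notin S$ has
$g(S,j)>\lambda$, add it. If neither is possible, stop.

\paragraph{Algorithm 3 (stepwise regression with thresholding).}
Split the observations into $\lceil12/\eps\rceil$ folds $I_k$ whose sizes differ by at most one.
Run Algorithm~2, with $\eps/2$ in place of $\eps$, on the observations outside $I_k$, and let
$\hat\beta^{(k)}$ be the resulting least squares estimator. Let $\hat\sigma^2$ be the mean
squared residual of the first fit. With $X_{i,*}$ the $i$-th row of $X$, put
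\[
\tilde\beta_j=\frac1n\sum_k\sum_{i\in I_k}\Big(\hat\beta^{(k)}_j+X_{i,j}\big(Y_i-X_{i,*}\hat\beta^{(k)}\big)\Big),
\]
and return $\{j:|\tilde\beta_j|>(1+\eps/10)\,\hat\sigma\sqrt{2\log p/n}\}$. This is a
cross-fitted form of the second stage of \citet{NT}.

\section{Limiting properties}\label{sec:limit}

We begin with the results above the threshold.

\begin{theorem}\label{thm:step}
Assume \eqref{eq:model}, \eqref{eq:A} and $n\ge(2+\eps)HL$. With probability tending to one:
\begin{enumerate}
\item[(a)] Algorithm~2 stops after at most $2n\log(2R_1/\sigma^2)$ steps, at a model $S$ with
$\|\hat\beta^S-\beta\|^2=o(\sigma^2)$.
\item[(b)] If also $n\ge(2+\eps)G$, then Algorithm~3 returns $S_0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:ada}
Assume \eqref{eq:model}, \eqref{eq:A} and $n\ge(2+\eps)HL$. There is a constant $C_0$, depending
only on $\eps$, such that the following holds with $T_0=\lceil p\,Q^{C_0}\log^3p\rceil$.
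\begin{enumerate}
\item[(a)] For $T\ge T_0$, AdaSub satisfies $\|\hat\beta^{S^{(T)}}-\beta\|^2=o_P(\sigma^2)$.
\item[(b)] Let $n=p^{o(1)}$. For $T\ge T_0$ we have $P(S^{(T)}=\hat S_{\rm b}=S^*=S_0)\to1$.
Moreover, with probability tending to one the data are such that
$r_j^{(t)}\to1_{S_0}(j)$ almost surely as $t\to\infty$, for every $j\in\cP$.
\item[(c)] Let $n$, $q$ and $Q$ be $p^{o(1)}$. With probability tending to one, the forward
version has $S^{(T_0)}=S_0$, and $|V^{(t)}|\le s+2q+3\log p$ for all $t\le T_0$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) count iterations and do not bound the cost of the exact sub-problems. In part
(c) the whole run takes $p^{2+o(1)}$ arithmetic operations.

The idea is as follows. Suppose that a model leaves the variance $R$ unexplained. Every missing
variable with $R_i$ close to $R$ or larger has an expected gain above $\lambda$. Near the
threshold we cannot guarantee this gain for each variable in each of exponentially many models,
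as OIP would demand. We can guarantee that the exceptions carry a vanishing share of $R$,
uniformly over all models that can be selected (Lemma~\ref{lem:key}). This is enough for
stepwise regression. In AdaSub, a missing large variable lowers the sampling probabilities of
all smaller ones, and the exceptions feed errors back to the large ones. We show that a high
moment of the unexplained signal nevertheless contracts (Proposition~\ref{prop:dyn}).

For the converse we need a model of computation.

\begin{definition}
A statistic has \emph{dimension at most $D$} if it can be written as
$\sum_{V\subseteq\cP,\,|V|\le D}\psi_V(Y,X_V)$ with square-integrable summands.
\end{definition}

The functions $\psi_V$ are otherwise arbitrary. They may solve the sub-problem on $V$ exactly and
may depend on $\sigma$ and on the values of the non-zero coefficients. The class contains all
weighted selection frequencies over subspaces of size at most $D$ with fixed weights, and all
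polynomials of degree at most $D$ in the data.

We say that the active set is \emph{placed at random} if the non-zero values
$\theta_1,\dots,\theta_s$, with $|\theta_l|=b_l$, are fixed and their positions
$J_1,\dots,J_s$ are uniformly random distinct elements of $\cP$, independent of $(X,\xi)$. The
next theorem is non-asymptotic.

\begin{theorem}\label{thm:low}
For every $\eps\in(0,1)$ there are $c,C>0$ with the following property. In model
\eqref{eq:model}, let the active set be placed at random and let $N=\lfloor p/s\rfloor$. Suppose
that, for some $i\le s$,
\[
n\le(2-\eps)H_i\log N\qquad\text{and}\qquad 1\le D\le\min\{cH_i,N^c\}.
\]
Then any statistics $\varphi_1,\dots,\varphi_p$ of dimension at most $D$ satisfy
\begin{equation}\label{eq:low}
E\sum_{k=1}^p\big(\varphi_k-1_{S_0}(k)\big)^2\ \ge\ (s-i+1)\big(1-CN^{-c}\big).
\end{equation}
This remains true if every summand may also depend on $J_1,\dots,J_{i-1}$ and on the
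corresponding columns.
\end{theorem}

Reporting only the $i-1$ disclosed variables has error $s-i+1$, so \eqref{eq:low} says that
essentially nothing further is found. Under \eqref{eq:A} we have $\log N\ge L$ for large $p$.
Hence the theorem applies whenever $n\le(2-\eps)HL$, and the permitted $D$ then tends to
infinity. If $n$ is a power of $p$, so is the permitted $D$.

The proof has two steps. First we disclose the marginal correlation of each remaining active
variable with the response, up to a small Gaussian error. Below the threshold almost every such
variable has a power of $N$ inactive competitors with a matching correlation. The constant $2$
enters only here. What remains is a weak negative dependence among the active columns, and a
cluster expansion shows that statistics of low dimension cannot use it.

The additional condition in Theorem~\ref{thm:step}(b) is information-theoretic. Bounds of this
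kind are familiar \citep[compare][]{BNST}, and we include one for completeness.

\begin{proposition}\label{prop:it}
Assume \eqref{eq:model}, \eqref{eq:A} and $n\le(2-\eps)G$, and let the active set be placed at
random. Then $P(\hat S=S_0)\to0$ for every estimator $\hat S$.
\end{proposition}

In summary, under \eqref{eq:A} the critical sample size for exact selection is
\[
n=2\max\{H\log(p/n),\,G\}.
\]
A constant factor above it, Algorithm~3 succeeds in time polynomial in $p$ and
$\log(R_1/\sigma^2)$. A constant factor below it, either every estimator fails or every statistic
of low dimension fails in mean square.

\section{Examples}\label{sec:examples}

We evaluate the threshold for three coefficient profiles.

\begin{example}[Equal coefficients]
If $b_1=\dots=b_s=b$, then $H=H_1=s+\sigma^2/b^2$. Let $s=p^\vartheta$ with $0<\vartheta<1$. For
$n\le(2-\eps)H\log N$, Theorem~\ref{thm:low} shows that polynomials of degree up to a small power
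of $p$ have error $(1-o(1))s$, the same as the zero estimator. For $n\ge(2+\eps)H\log N$,
consider the statistics of dimension one
\[
\varphi_k=1\big\{|X_k^TY|>\sqrt{(2+\eps/2)\log N}\,\|Y\|\big\}.
\]
Given $Y$ and $\beta$, the ratio $X_k^TY/\|Y\|$ is Gaussian with mean $\beta_k\|Y\|/R_1$ and
variance at most one, so these statistics have error $o(s)$. The constant $2$ in
Theorem~\ref{thm:low} is therefore exact for every $\vartheta$.
\end{example}

\begin{example}[Evenly spread coefficients]
Let $b_i=(s-i+1)/s$, a deterministic version of the uniform coefficients simulated by
\citet{SKN}. Let $s\to\infty$, $s\le p^\vartheta$ with $\vartheta<1$, and $\sigma^2=o(1/s)$. Then
$H\sim s/3$ and $G=o(s\log p)$. The critical sample size is asymptotic to $\frac23s\log(p/s)$,
one third of what basis pursuit needs without noise.
\end{example}

\begin{example}[Geometric decay]
Let $b_i^2=e^{-i/h}$ and $\sigma\le b_s$, where $h\to\infty$, $h\le s\le p^\vartheta$ with
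$\vartheta<1$, and $s/h=o(\log p)$. Then $H\le h+2$ and $G\le4\log p$, so
$(2+\eps)h\log(p/s)$ observations suffice. This can exceed $s$ by an arbitrarily slowly growing
factor.
\end{example}

\section{Discussion}\label{sec:discussion}

Ordered importance was introduced as a sufficient condition for the convergence of one
algorithm. For independent Gaussian covariates, its quantitative form gives both the sample size
at which AdaSub and stepwise regression succeed and the sample size below which statistics of
low dimension fail. The relevant parameter is the weakest partial correlation along the order of
importance, and $s$ enters only through side conditions.

The results have three limitations. First, Theorem~\ref{thm:low} concerns sums of sub-problem
statistics under squared error. It does not cover arbitrary nonlinear post-processing or adaptive
iteration, and in particular it is not a lower bound for AdaSub itself. Like other low-degree
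bounds it is evidence for computational hardness, not a proof of it. Lattice methods, for
example, do better for discrete coefficients and extremely small noise \citep{GZ18}. Second, the
design is isotropic, and we do not know the right index for correlated covariates. Third, exact
selection by AdaSub alone is proved only for $n=p^{o(1)}$, and our exponent $C_0$ grows as
$\eps\to0$.

\appendix
\section{Appendix}

Section~\ref{sec:uniform} contains estimates that hold uniformly over models. They are applied
to stepwise regression in Section~\ref{sec:pstep} and to AdaSub in Section~\ref{sec:pada}. The
lower bounds are proved in Section~\ref{sec:plow}. We use without comment the standard
concentration bounds for $\chi^2$ variables, for singular values of Gaussian matrices and for
sums of sub-exponential variables \citep{Ver}.

\subsection{Uniform estimates}\label{sec:uniform}

In Sections~\ref{sec:uniform}--\ref{sec:pada} we assume \eqref{eq:A}, take $p$ large and label
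the variables so that $|\beta_j|=b_j$ for $j\le s$. Let $\eta=\eps/40$. For $S\subseteq\cP$ write
$m=|S_0\setminus S|$, $F=|S\setminus S_0|$ and
\begin{gather*}
\Delta(S)=\sum_{j\in S_0\setminus S}b_j^2,\qquad R(S)=\sigma^2+\Delta(S),\qquad
\Gamma(S)=n\log\frac{\RSS(S\cap S_0)}{\RSS(S)},\\
\cE(S)=\log\binom sm+\log\binom pF+m+F+\sqrt L .
\end{gather*}
Note that
\begin{equation}\label{eq:kraft}
\sum_{S\subseteq\cP}e^{-\cE(S)}\le3e^{-\sqrt L}\to0 .
\end{equation}
We call $S$ \emph{parsimonious} if $|S|\le\bar k$ and $\Gamma(S)\ge(1-\eta)\lambda F$.

\begin{lemma}\label{lem:unif}
There is a deterministic $F_1=o(n/L)$ such that the family $\cS=\{S:F\le F_1+1\}$ satisfies
$\max_{S\in\cS}\cE(S)=o(n)$, and the following holds with probability tending to one, uniformly
in $S$.
\begin{enumerate}
\item[(a)] Every parsimonious $S$ has $F\le F_1$. If $n=p^{o(1)}$, then such an $S$ equals $S_0$
when $m=0$, and has $\cE(S)=o(mL)$ when $m\ge1$.
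\item[(b)] For $S\in\cS$, the eigenvalues of $X_S^TX_S/n$ are $1+o(1)$, and
\[
\RSS(S)=(1+o(1))\,nR(S),\qquad\|\hat\beta^S-\beta\|^2\le\Delta(S)+o(R(S)).
\]
\item[(c)] For $S\in\cS$, let $B$ be the set of $j\in S_0\setminus S$ with $g(S,j)\le\lambda$ and
$nb_j^2\ge(1+\eta)\lambda R(S)$. Then $\|\beta_B\|^2\le CR(S)\cE(S)/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $|A|<\bar k$ and $j\notin A\cup S_0$. Given $Y$ and all columns except $X_j$, the ratio
$\RSS(A\cup\{j\})/\RSS(A)$ has the $\mathrm{Beta}(d,1/2)$ law with $d=(n-|A|-1)/2$. Let
$x=n/(2+2\eta)$. Since $\bar k\le\eta n/4$, we have $d-x\ge\eta n/8$. Hence, conditionally,
\begin{equation}\label{eq:beta}
E\exp\frac{g(A,j)}{2+2\eta}=\frac{\mathrm B(d-x,1/2)}{\mathrm B(d,1/2)}\le C .
\end{equation}
Adding the inactive variables of $S$ one at a time gives $E\exp(\Gamma(S)/(2+2\eta))\le C^F$. By
Markov's inequality and \eqref{eq:kraft}, with probability tending to one,
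\[
\Gamma(S)\le(2+2\eta)\cE(S)+CF\qquad\text{whenever }|S|\le\bar k .
\]
We have $(1-\eta)(2+\eps/2)>2(1+\eta)^2$ and $L\to\infty$. So every parsimonious $S$ with
$\log\binom pF\le(1+\eta)FL$ satisfies
\begin{equation}\label{eq:false}
FL\le C\Big(\log\binom sm+m+\sqrt L\Big)\le C(2s+\sqrt L).
\end{equation}
Since $\log\binom pF\le FL+F\log(en/F)$, the side condition holds if $F\ge ne^{1-\eta L}$. Thus we
may take $F_1=\max\{ne^{1-\eta L},C(2s+\sqrt L)/L\}$. Then $(F_1+1)L=o(n)$, and the same bound on
$\binom pF$ gives $\max_\cS\cE=o(n)$.

If $n=p^{o(1)}$, then $\log p\le(1+\eta)L$, so \eqref{eq:false} holds for every parsimonious $S$.
For $m=0$ it forces $F=0$. For $m\ge1$ it gives $\cE(S)\le C(m\log(es)+\sqrt L)=o(mL)$.

(b) Fix $S$ and put $w=Y-X_S\beta_S$. This vector is $N(0,R(S)I_n)$ and independent of $X_S$. If
$P_S$ projects onto the column space of $X_S$, then $\RSS(S)/R(S)\sim\chi^2_{n-|S|}$ and
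$\|P_Sw\|^2/R(S)\sim\chi^2_{|S|}$. Moreover
\[
\|\hat\beta^S-\beta\|^2\le\Delta(S)+\|P_Sw\|^2/\lambda_{\min}(X_S^TX_S).
\]
All sets in $\cS$ have size $o(n)$, and $|\cS|=e^{o(n)}$ by \eqref{eq:kraft}. Concentration and a
union bound prove (b). Since $\cS$ contains the singletons, we also obtain
$\|X_j\|^2=(1+o(1))n$ for all $j$.

(c) Write $R=R(S)$, $r=(I-P_S)w$ and $z_j=X_j^Tr/\|r\|$. Given $(X_S,w)$, the vector
$(z_j)_{j\notin S}$ is Gaussian with means $\beta_j\|r\|/R$ and covariance at most the identity.
For a fixed $B\subseteq S_0\setminus S$, the inequality
\begin{equation}\label{eq:zB}
\sum_{j\in B}\beta_jz_j\ge\|\beta_B\|^2\|r\|/R-2\|\beta_B\|\sqrt{\cE(S)}
\end{equation}
therefore fails with probability at most $e^{-2\cE(S)}$. There are $2^m\le e^{\cE(S)}$ such sets
$B$. By \eqref{eq:kraft} we may assume \eqref{eq:zB} for all $S\in\cS$ and all $B$.

Now take the set $B$ of the statement. Since $g(S,j)\ge nz_j^2/\|X_j\|^2$, each $j\in B$ has
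\[
\beta_jz_j\le(1+o(1))\,b_j\sqrt\lambda\le(1+o(1))(1+\eta)^{-1/2}\,b_j^2\sqrt{n/R}.
\]
By (b), $\|r\|/R=(1+o(1))\sqrt{n/R}$. Inserting both facts in \eqref{eq:zB} gives
$c\|\beta_B\|^2\sqrt{n/R}\le2\|\beta_B\|\sqrt{\cE(S)}$, as required.
\end{proof}

Let $\Theta_j=\sum_{l\ge j}b_l^2$. We shall repeatedly use that
\begin{equation}\label{eq:tail}
\sum_{j\le s:\ \Theta_j\le x}b_j^2\le x\qquad(x\ge0).
\end{equation}

\begin{lemma}\label{lem:key}
Let $n\ge(2+\eps)HL$ and $\kappa=(1+\eta)(2+\eps/2)/(2+\eps)<1$. There is a deterministic
$\delta\to0$ with the following property. Put $\Delta_0=\delta\sigma^2$, or $\Delta_0=0$ if
$n=p^{o(1)}$. On the event of Lemma~\ref{lem:unif}, every parsimonious $S$ with
$\Delta(S)>\Delta_0$ satisfies
\begin{equation}\label{eq:key}
\sum\big\{b_j^2:\ j\in S_0\setminus S,\ g(S,j)\le\lambda,\ \Theta_j>\kappa\Delta(S)\big\}\le\delta\Delta(S).
\end{equation}
Consequently, if $S$ is parsimonious and $g(S,j)\le\lambda$ for all $j\in S_0\setminus S$, then
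$\Delta(S)\le\Delta_0$.
\end{lemma}

\begin{proof}
If $\Theta_j>\kappa\Delta(S)$, then $R_j\ge\kappa R(S)$, and so
$nb_j^2\ge\kappa nR(S)/H\ge(1+\eta)\lambda R(S)$. By Lemma~\ref{lem:unif}(c), the sum in
\eqref{eq:key} is at most $C(\sigma^2+\Delta(S))\cE(S)/n$. Choose $\delta\to0$ with
$C\max_\cS\cE/n\le\delta^2/2$. Then \eqref{eq:key} holds whenever $\Delta(S)>\delta\sigma^2$.

If $n=p^{o(1)}$ and $\Delta(S)>0$, then $\Delta(S)\ge m\sigma^2/H\ge2m\sigma^2L/n$ and
$\cE(S)=o(mL)$. Hence $\sigma^2\cE(S)/n=o(\Delta(S))$, and \eqref{eq:key} holds after enlarging
$\delta$.

In the last assertion, $\Delta(S)>\Delta_0$ would give $\Delta(S)\le(\kappa+\delta)\Delta(S)$ by
\eqref{eq:tail} and \eqref{eq:key}, which is impossible.
\end{proof}

\subsection{Stepwise regression}\label{sec:pstep}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
(a) We work on the event of Lemma~\ref{lem:unif}. We first show that a model $S\in\cS$ with no
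removable variable is parsimonious. For $j\in S$,
\[
\lambda-1<g(S\setminus\{j\},j)\le n(\hat\beta^S_j)^2\|X_j\|^2/\RSS(S).
\]
With $A=S\cap S_0$, Lemma~\ref{lem:unif}(b) gives $\RSS(A)=(1+o(1))\RSS(S)$ and
\[
\RSS(A)-\RSS(S)=\|X(\hat\beta^S-\hat\beta^A)\|^2\ge(1-o(1))\,n\sum_{j\in S\setminus S_0}(\hat\beta_j^S)^2 .
\]
Therefore $\Gamma(S)\ge n(\RSS(A)-\RSS(S))/\RSS(A)\ge(1-o(1))\lambda F$, as claimed.

By induction, variables are added only to models with $F\le F_1$, so the algorithm never leaves
$\cS$. Each step lowers $n\log\RSS(S)+(\lambda-\frac12)|S|$ by at least $\frac12$. By
Lemma~\ref{lem:unif}(b) the total decrease is at most $n\log(2R_1/\sigma^2)$, which bounds the
number of steps. The final model has $\Delta(S)\le\delta\sigma^2$ by Lemma~\ref{lem:key}, and
Lemma~\ref{lem:unif}(b) bounds its estimation error.

(b) Each training sample has size $n'\ge(1-\eps/12)n-1$, so $n'\ge(2+\eps/2)H\log(p/n')$. By (a)
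and Lemma~\ref{lem:unif}(b), the errors $d^{(k)}=\beta-\hat\beta^{(k)}$ have norm $o_P(\sigma)$
and $\hat\sigma/\sigma\to1$ in probability. We have
\[
\tilde\beta_j-\beta_j=\frac\sigma nX_j^T\xi+\frac1n\sum_k\sum_{i\in I_k}\big(X_{i,j}X_{i,*}d^{(k)}-d^{(k)}_j\big).
\]
Given $d^{(k)}$, the terms of the inner sum are independent, centred and sub-exponential with norm
$O(\|d^{(k)}\|)$. Since $\log p=o(n)$, the double sum contributes $o_P(\sigma\sqrt{\log p/n})$,
uniformly in $j$.

The variables $\gamma_j=X_j^T\xi/\|\xi\|$ are independent $N(0,1)$. By a union bound, with
probability tending to one, $|\gamma_j|\le(1+\eps/20)\sqrt{2\log p}$ for all $j$, and
\[
|\gamma_j|\le\sqrt{2\log(s-j+1)}+(\eps/20)\sqrt{2\log p}\qquad(j\le s).
\]
Finally, $n\ge(2+\eps)G$ gives
$\sqrt n\,b_j/\sigma\ge(1+\eps/5)\big(\sqrt{2\log p}+\sqrt{2\log(s-j+1)}\big)$. Hence the threshold
separates the active from the inactive variables.
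\end{proof}

\subsection{The AdaSub process}\label{sec:pada}

Fix the data, and let $f$ for the moment be any map with $f(V)\subseteq V$. The \emph{blocked}
variables of $V$ are
\[
\cB(V)=\{j\in S_0:\ j\notin f(V\cup\{j\})\}.
\]
They do not belong to $f(V)$, and whether $j$ is blocked depends only on $V\setminus\{j\}$. Let
$B_j(t)$ be the number of $i\le t$ with $j\in\cB(V^{(i)})$, and let $\mathcal F_t$ be generated by
$V^{(1)},\dots,V^{(t)}$.

\begin{lemma}\label{lem:regret}
There is an absolute constant $C_1$ with the following property. Let $\ell\ge\max\{1,\log p\}$ and
$t_0=C_1p\ell^2$. There are decreasing events $\Omega_t\in\mathcal F_t$, whose intersection
$\Omega$ has probability at least $1-3pe^{-\ell}$, such that on $\Omega_t$
\begin{equation}\label{eq:regret}
1-r_j^{(t)}\le C_1\,\frac{t_0+B_j(t)}t\qquad(j\in S_0).
\end{equation}
On $\Omega$ we also have $\liminf_tt^{-1/2}\sum_{i\le t}1_{V^{(i)}}(j)>0$ for all $j\in\cP$.
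\end{lemma}

\begin{proof}
Fix $j\in\cP$ and drop it from the notation. Let $Z_t$ and $W_t$ count the times up to $t$ at
which $j$ was drawn and selected, respectively. With $a=q/K$, $A=p/K$ and $w_t=a+W_t$ we have
$r_t=w_t/(A+Z_t)$. Note that $1\le A\le p$, $a\ge1/p$ and $A/a\le p$. Put
\[
P_t=\sum_{i\le t}r_{i-1},\qquad\Lambda_t=\sum_{i\le t}r_{i-1}\,1\{j\in f(V^{(i)}\cup\{j\})\}.
\]
Given $\mathcal F_{i-1}$, the last indicator is independent of the draw of $j$. Hence the
exponentials of $P_t/2-Z_t$, of $Z_t-2P_t$ and of $\Lambda_t/2-W_t$ are supermartingales. Let
$\Omega_t$ be the event that
\begin{equation}\label{eq:conc}
P_i/2-\ell\le Z_i\le2P_i+\ell,\qquad W_i\ge\Lambda_i/2-\ell
\end{equation}
for all $i\le t$ and all variables. The maximal inequality gives $P(\Omega)\ge1-3pe^{-\ell}$.
Since $P_t\ge at/(A+Z_t)$, the last assertion follows from \eqref{eq:conc}.

Now let $j\in S_0$ and work on $\Omega_t$. If $P_i\ge4\ell$, then $Z_i\ge P_i/4$, and so
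$P_{i+1}^2-P_i^2=2P_ir_i+r_i^2\le9w_i$. As $w_i$ is non-decreasing, we get
$P_i\le5\ell+3\sqrt{w_it}$ for $i\le t$, and hence
\begin{equation}\label{eq:invr}
\frac1{r_i}\le\frac{A+11\ell}{w_i}+6\sqrt{\frac t{w_i}} .
\end{equation}
We insert this in the identity $t-B_j(t)=\sum_{i\le t}(\Lambda_i-\Lambda_{i-1})/r_{i-1}$. The
increments with $\Lambda_{i-1}<4\ell$ add up to at most $5\ell$, and for them we use
$w_{i-1}\ge a$. For the others, $w_{i-1}\ge\Lambda_{i-1}/4\ge\Lambda_i/5$. Comparison with
integrals gives
\[
t-B_j(t)\le60p\ell^2+30\ell\sqrt{pt}+5(p+11\ell)\log t+27\sqrt{t\Lambda_t}.
\]
If $C_1$ is large and $t\ge t_0$, the first three terms add up to at most $t/4$. If also
$B_j(t)\le t/2$, then $\Lambda_t\ge t/108^2$, and \eqref{eq:conc} gives $Z_t\ge W_t\ge t/C_1$.
Since $Z_t-W_t\le B_j(t)$, we obtain $1-r_t\le(A+B_j(t))/Z_t\le C_1(p+B_j(t))/t$. If $t<t_0$ or
$B_j(t)>t/2$, then \eqref{eq:regret} is trivial.
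\end{proof}

\begin{proposition}\label{prop:dyn}
For every $\kappa\in(0,1)$ there are $\nu\ge2$, $\delta_*>0$ and $C_2$ with the following property.
Let $\Delta_0\ge0$, and suppose that every $V$ with $\Delta=\Delta(f(V))>\Delta_0$ satisfies
\begin{equation}\label{eq:block}
\sum\{b_j^2:\ j\in\cB(V),\ \Theta_j>\kappa\Delta\}\le\delta_*\Delta .
\end{equation}
Then, with $\Omega$ and $t_0$ as in Lemma~\ref{lem:regret},
\begin{equation}\label{eq:moment}
E\big[\Delta(S^{(t)})^\nu1_\Omega\big]\le C_2\Big(\Delta_0^\nu+\Theta_1^\nu\,(t_0/t)^{2/3}\Big)
\qquad(t\ge1).
\end{equation}
\end{proposition}

\begin{proof}
Write $\Delta_t=\Delta(S^{(t)})$ for $t\ge1$. Split $B_j(t)=B_j'(t)+B_j''(t)$, where $B_j'$ counts
the blocked times $i$ with $\Theta_j\le\kappa\Delta_i$. Put $e_i=\max\{\delta_*\Delta_i,\Delta_0\}$.
By \eqref{eq:tail} and \eqref{eq:block},
\begin{equation}\label{eq:BB}
\begin{gathered}
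\sum_jb_j^2\Theta_j^{\nu-1}B_j'(t)\le\kappa^\nu\sum_{i\le t}\Delta_i^\nu,\\
\sum_jb_j^2B_j''(t)\le\sum_{i\le t}e_i,\qquad\sum_jb_j^{2\nu}B_j''(t)\le\sum_{i\le t}e_i^\nu .
\end{gathered}
\end{equation}
Condition on $\mathcal F_t$ and work on $\Omega_t$. By \eqref{eq:regret}, using extra randomness, we
can split $S_0\setminus V^{(t+1)}$ into sets $O'$ and $O''$, independently over the variables, so
that
\[
P(j\in O'\mid\mathcal F_t)\le C_1\frac{t_0+B_j'(t)}t,\qquad
P(j\in O''\mid\mathcal F_t)\le C_1\frac{B_j''(t)}t .
\]

Let $\kappa'=(1+\kappa)/2$ and $c_0=(1-\kappa')/4$, and require $\delta_*\le2c_0$. Suppose that
$\Delta=\Delta_{t+1}>\Delta_0$. Active variables in $V^{(t+1)}\setminus S^{(t+1)}$ are blocked. By
\eqref{eq:tail} and \eqref{eq:block}, the active variables outside $V^{(t+1)}$ with
$\Theta_j>\kappa'\Delta$ therefore have $\sum b_j^2\ge(1-\kappa'-\delta_*)\Delta\ge2c_0\Delta$. At
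least half of this sum comes from one of $O'$ and $O''$. In all cases we obtain
\[
\Delta_{t+1}^\nu\le\Delta_0^\nu+\frac1{c_0(\kappa')^{\nu-1}}\sum_{j\in O'}b_j^2\Theta_j^{\nu-1}
+c_0^{-\nu}\Big(\sum_{j\in O''}b_j^2\Big)^\nu .
\]
By the inequality of \citet{Ros}, independent variables $U_j\ge0$ satisfy
$E(\sum U_j)^\nu\le C_\nu[(\sum EU_j)^\nu+\sum EU_j^\nu]$. With \eqref{eq:BB} and Jensen's
inequality this gives, for a constant $C_3$ depending on $\kappa$ and $\nu$,
\[
E[\Delta_{t+1}^\nu\mid\mathcal F_t]\le
\Big(\frac{C_1\kappa^\nu}{c_0(\kappa')^{\nu-1}}+C_3\delta_*^\nu\Big)\frac1t\sum_{i\le t}\Delta_i^\nu
+C_3\Big(\Delta_0^\nu+\Theta_1^\nu\frac{t_0}t\Big).
\]
Choose first $\nu$ and then $\delta_*$ so that the first bracket is at most $1/4$. Since the events
$\Omega_t$ decrease, $x_t=E[\Delta_t^\nu1_{\Omega_{t-1}}]$ satisfies
\[
x_{t+1}\le\frac1{4t}\sum_{i\le t}x_i+C_3\Big(\Delta_0^\nu+\Theta_1^\nu\frac{t_0}t\Big).
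\]
We may assume $C_3\ge1$. Then $x_t\le2C_3\Delta_0^\nu+8C_3\Theta_1^\nu(t_0/t)^{2/3}$ for all $t$.
For $t\le t_0+1$ this holds because $\Delta_t\le\Theta_1$. For larger $t$ it follows by induction,
since $\sum_{i\le t}i^{-2/3}\le3t^{1/3}$ and $(1+1/t)^{2/3}\le8/7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ada}]
Fix data in the event of Lemma~\ref{lem:unif}, and let $f$ be the exact solver. Comparing $S=f(V)$
with $S\cap S_0$ shows that $S$ is parsimonious. In particular $S\in\cS$ and $|S|<\bar k$. If
$j\in\cB(V)$, then $f(V\cup\{j\})\subseteq V$. So $f(V\cup\{j\})=S$, and $g(S,j)\le\lambda$.
Lemma~\ref{lem:key} now gives \eqref{eq:block}. Take $\ell=2\log p$ and $C_0=2\nu$. Since
$\Theta_1=Qb_s^2$, inequality \eqref{eq:moment} yields
\begin{equation}\label{eq:final}
E[\Delta_T^\nu1_\Omega]\le C_2\Delta_0^\nu+o(b_s^{2\nu})\quad(T\ge T_0),\qquad P(\Omega)\to1 .
\end{equation}

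(a) Either $\Delta_T=0$ or $\Delta_T\ge b_s^2$. Markov's inequality at the level
$\max\{\sqrt\delta\,\sigma^2,b_s^2\}$ shows that $P(\Delta_T>\sqrt\delta\,\sigma^2)\to0$. Now apply
Lemma~\ref{lem:unif}(b).

(b) Here $\Delta_0=0$, so $P(\Delta_T=0)\to1$ by \eqref{eq:final}. By Lemma~\ref{lem:unif}(a),
$\Delta_t=0$ implies $S^{(t)}=S_0$. The last part of Lemma~\ref{lem:key}, applied to $f(\cP)$,
likewise gives $S^*=S_0$. Hence $S^{(T)}=S_0$ implies $\hat S_{\rm b}=S_0$.

For the almost sure statement, fix any $\ell\ge\log p$ and let $M_t$ count the times $i\le t$ with
$S^{(i)}\ne S_0$. By \eqref{eq:moment}, $E[M_t1_\Omega]=O(t^{1/3})$ as $t\to\infty$. The
Borel--Cantelli lemma along $t=2^k$ shows that $M_t=o(\sqrt t)$ almost surely on $\Omega$. Up to
time $t$, an active variable is rejected at most $M_t$ times and an inactive one is selected at
most $M_t$ times. By Lemma~\ref{lem:regret}, each variable is drawn at least of order $\sqrt t$
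times. Thus $r_j^{(t)}\to1_{S_0}(j)$ almost surely on $\Omega$. Let $\ell\to\infty$.

(c) Let $f^\circ(V)$ be the result of forward selection inside $V\cap S_0$. It is a subset of $S_0$
and hence parsimonious. If an active $j$ is not in $f^\circ(V\cup\{j\})$, then the paths for $V$ and
$V\cup\{j\}$ coincide, and $g(f^\circ(V),j)\le\lambda$. So \eqref{eq:block} holds, and AdaSub run
with $f^\circ$ has $S^{(T_0)}=S_0$ with probability tending to one.

This auxiliary run is independent of the inactive columns, and it draws each inactive variable with
probability at most $q/p$. Couple it with the forward version through the same random numbers. The
two runs agree up to $T_0$ unless, at some time, a drawn inactive variable has gain above $\lambda$
at one of the at most $s+1$ models of the current forward path. By \eqref{eq:beta} this has
probability at most
\[
CT_0\,q(s+1)e^{-\lambda/(2+2\eta)}\le p^{1+o(1)}p^{-1-c}\to0 .
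\]
In the auxiliary run $E\exp|V^{(t)}\setminus S_0|\le e^{2q}$. A union bound over $t\le T_0$ gives the
bound on $|V^{(t)}|$.
\end{proof}

\subsection{Lower bounds}\label{sec:plow}

We first treat the model that remains after the marginal correlations have been disclosed.

\begin{lemma}\label{lem:cluster}
Let $h>0$, $N\ge2$ and $n\le2h\log N$. Let $\mu\in\R^n$ and $v=(v_l)_{l\in\mathcal L}$, for a finite
set $\mathcal L$, satisfy
\[
\|v\|\le1,\qquad v_l^2\le2/h,\qquad v_l^2\|\mu\|^2\le1 .
\]
Let $U_l\in\R^n$ be jointly Gaussian with $EU_l=v_l\mu$ and
$\mathrm{Cov}(U_l,U_{l'})=(1\{l=l'\}-v_lv_{l'})I_n$. For each $l$ we observe a block of $M+1$
columns. The column at an independent uniform position $J_l$ equals $U_l$. The others, called null
columns, are independent $N(0,I_n)$. Put $\Lambda=e^4N^{32D/h}$, and suppose that
\[
1\le D\le h/16,\qquad M\ge64D^4(1+4\log N)\Lambda .
\]
Fix $o\in\mathcal L$. For each position $k$ of block $o$, let $\varphi_k$ be a sum of
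square-integrable functions of at most $D$ columns each. Then
\[
E\varphi_{J_o}\le\Big(\frac{2\Lambda}M\sum_kE\varphi_k^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: symmetrization.} Any set of columns has a finite Gaussian mixture as its law, and
polynomials are dense in $L^2$ of such a law. So we may assume that all summands are polynomials.
Average the family $(\varphi_k)$ over simultaneous permutations of columns and indices within
blocks. This preserves $E\varphi_{J_o}$ and does not increase $\sum_kE\varphi_k^2$. Then
$\varphi_k=\Phi(X_k;\text{other columns})$ for a single polynomial $\Phi$, which is symmetric in the
other columns of each block. We call its first argument the marked column. Let $E_1$ and $E_0$ denote
expectation given that the marked column is $U_o$ and that it is null, respectively. Then
\begin{equation}\label{eq:sym}
E\varphi_{J_o}=E_1\Phi,\qquad\sum_kE\varphi_k^2\ge M\,E_0\Phi^2 .
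\end{equation}
We shall construct a function $u$ of the null columns with $E_0[u\Phi]=E_1\Phi$ and
$E_0u^2\le2\Lambda$. The lemma then follows from \eqref{eq:sym} and the Cauchy--Schwarz inequality.

\emph{Step 2: generating functions.} Let $\mathsf h_\alpha$, $\alpha\in\{0,1,\dots\}^n$, be the
orthonormal Hermite polynomials. Writing $x\cdot y=\sum_kx_ky_k$ also for complex vectors, we have
\[
\exp(\zeta\cdot x-\zeta\cdot\zeta/2)=\sum_\alpha\mathsf h_\alpha(x)\zeta^\alpha/\sqrt{\alpha!}.
\]
Introduce formal variables $t_{l,\alpha}$ for $\alpha\ne0$, and put
$t_l(x)=\sum_{\alpha\ne0}t_{l,\alpha}\mathsf h_\alpha(x)$. Let $\Pi$ be the product of $1+t_l(x)$ over
all blocks $l$ and their unmarked columns $x$. By symmetry, $\Phi$ is a finite linear combination of
coefficients, of degree at most $D$ in $t$, of the series
$\mathsf h_{\alpha_0}(\text{marked column})\,\Pi$. Define
\[
\Xi=E\prod_l\big(1+t_l(U_l)\big),\qquad
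\Xi_{\alpha_0}=E\Big[\mathsf h_{\alpha_0}(U_o)\prod_{l\ne o}\big(1+t_l(U_l)\big)\Big].
\]
Null columns have $E\,t_l=0$, so $E_1[\mathsf h_{\alpha_0}\Pi]=\Xi_{\alpha_0}$. Under $E_0$, let $W_0$
be the marked column, let $W_k$ be the other null columns and let $\Pi_W$ be their part of $\Pi$. By
independence,
\[
E_0[u\,\mathsf h_{\alpha_0}\Pi]=E[u\,\mathsf h_{\alpha_0}(W_0)\Pi_W]\;\Xi .
\]
It is therefore enough to achieve, for all $\alpha_0$,
\begin{equation}\label{eq:target}
E[u\,\mathsf h_{\alpha_0}(W_0)\Pi_W]=\Xi_{\alpha_0}/\Xi\qquad\text{up to degree }D .
\end{equation}

\emph{Step 3: connected graphs.} Let $l_0=o$ and $\bs l=(l_1,\dots,l_m)\in\mathcal L^m$, and let
$\zeta_0,\dots,\zeta_m\in\mathbb C^n$. An edge $e=\{i,i'\}$ of the complete graph on $\{0,\dots,m\}$
is \emph{hard} if $l_i=l_{i'}$, and \emph{soft} otherwise. Put
\begin{gather*}
\omega_i=\exp\big(v_{l_i}\,\mu\cdot\zeta_i-v_{l_i}^2\,\zeta_i\cdot\zeta_i/2\big),\qquad
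V_e=v_{l_i}v_{l_{i'}}\,\zeta_i\cdot\zeta_{i'},\\
\chi_e=e^{-V_e}-1\ \text{ for soft }e,\qquad\chi_e=-1\ \text{ for hard }e .
\end{gather*}
If the $l_i$ are distinct, the Gaussian moment generating function gives
\[
E\prod_i\exp(\zeta_i\cdot U_{l_i}-\zeta_i\cdot\zeta_i/2)=\prod_i\omega_i\prod_e(1+\chi_e).
\]
Otherwise the right side is zero. Consequently $\Xi_{\alpha_0}$ is obtained by taking the coefficient
of $\prod_i\zeta_i^{\alpha_i}/\sqrt{\alpha_i!}$ on the right, multiplying it by
$\prod_{i\ge1}t_{l_i,\alpha_i}/m!$, and summing over $m$, $\bs l$ and $\alpha_1,\dots,\alpha_m\ne0$.
The same description without the vertex $0$ gives $\Xi$. Expand $\prod_e(1+\chi_e)$ as a sum over
graphs and separate the component of $0$. The remaining vertices contribute the factor $\Xi$, so
\[
\frac{\Xi_{\alpha_0}}\Xi=\sum_{m\ge0}\frac1{m!}\sum_{\bs l}\sum_{\alpha_1,\dots,\alpha_m\ne0}
\pi_{\bs l}(\bs\alpha)\prod_{i=1}^mt_{l_i,\alpha_i}.
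\]
Here $\bs\alpha=(\alpha_0,\dots,\alpha_m)$, and $\pi_{\bs l}(\bs\alpha)$ is the coefficient of
$\prod_i\zeta_i^{\alpha_i}/\sqrt{\alpha_i!}$ in
\[
\Psi_{\bs l}(\zeta)=\prod_{i=0}^m\omega_i\sum_{\mathcal G\text{ connected on }\{0,\dots,m\}}\ \prod_{e\in\mathcal G}\chi_e .
\]

Let $\mathcal K_{\bs l}$ be the set of tuples $(k_1,\dots,k_m)$ of distinct unmarked null columns with
$k_i$ in block $l_i$. For $m\le D$ we have $|\mathcal K_{\bs l}|\ge(M-D)^m\ge(M/2)^m$. Define
\[
u=\sum_{m=0}^D\frac1{m!}\sum_{\bs l}\frac1{|\mathcal K_{\bs l}|}\sum_{\bs k\in\mathcal K_{\bs l}}\sum_{\bs\alpha}
\pi_{\bs l}(\bs\alpha)\,\mathsf h_{\alpha_0}(W_0)\prod_{i=1}^m\mathsf h_{\alpha_i}(W_{k_i}),
\]
where again $\alpha_1,\dots,\alpha_m\ne0$. Orthonormality gives \eqref{eq:target}. The $m!$ orderings
of a set of columns contribute the same function, and different sets contribute orthogonal functions.
The monomials $\zeta^\alpha/\sqrt{\alpha!}$ are orthonormal for the standard complex Gaussian law.
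Taking the $\zeta_i$ independent with this law, we obtain
\begin{equation}\label{eq:unorm}
E_0u^2=\sum_{m=0}^D\frac1{m!}\sum_{\bs l}\frac1{|\mathcal K_{\bs l}|}\sum_{\bs\alpha}\pi_{\bs l}(\bs\alpha)^2
\le\sum_{m=0}^D\Big(\frac2M\Big)^m\sum_{\bs l}E|\Psi_{\bs l}|^2 .
\end{equation}
The next step shows that this is finite, so the series for $u$ converges in $L^2$.

\emph{Step 4: trees.} We use the tree identity of \citet{Pen}, which can be seen as follows. Order the
edges and assign to each connected graph its minimal spanning tree. The graphs assigned to a tree $\cT$
are obtained by adding any subset of $\cT^+$, where $\cT^+$ consists of the edges outside $\cT$ that are
last on the cycle they close. Hence
\[
\Psi_{\bs l}=\prod_i\omega_i\sum_\cT\ \prod_{e\in\cT}\chi_e\prod_{e\in\cT^+}(1+\chi_e).
\]
For a soft edge, $\chi_e=-V_e\int_0^1e^{-xV_e}dx$. So the term of $\cT$ is either zero or an average
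of expressions
\begin{equation}\label{eq:treeterm}
\pm\prod_{e\in\cT\text{ soft}}V_e\ \cdot\
\exp\Big(\sum_iv_{l_i}\,\mu\cdot\zeta_i-\frac12\sum_{i,i'}A_{ii'}\,\zeta_i\cdot\zeta_{i'}\Big),
\end{equation}
where $A$ is a deterministic real symmetric matrix with $|A_{ii'}|\le2/h$. Its Frobenius norm satisfies
$\|A\|_F\le2(m+1)/h\le1/4$.

Write $\zeta_i=(x_i+\mathrm iy_i)/\sqrt2$ with real standard Gaussian vectors $x_i,y_i$. The fourth
absolute moment of the exponential in \eqref{eq:treeterm} is
\begin{align*}
E\exp\Big(2\sqrt2\sum_iv_{l_i}\,\mu\cdot x_i-\sum_{i,i'}A_{ii'}(x_i\cdot x_{i'}-y_i\cdot y_{i'})\Big)
&\le e^{8(m+1)}\det(I-4A^2)^{-n/2}\\
&\le e^{8(m+1)+4n\|A\|_F^2}\le\Lambda^{2(m+1)} .
\end{align*}
For $i\ne i'$ we have $E|\zeta_i\cdot\zeta_{i'}|^{2k}=k!\,n(n+1)\cdots(n+k-1)\le(k^2n)^k$. Use this
with $k=2m$, together with the Cauchy--Schwarz and H\"older inequalities. The second absolute moment of
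\eqref{eq:treeterm} is then at most
\[
\Lambda^{m+1}(4D^2)^m\prod_{\{i,i'\}\in\cT}w(l_i,l_{i'}),
\]
where $w(l,l)=1$ and $w(l,l')=nv_l^2v_{l'}^2$ for $l\ne l'$. For every $l$ we have
$\sum_{l'}w(l,l')\le1+4\log N$, so we can sum over $\bs l$ from the leaves of $\cT$ towards the vertex
$0$. There are $(m+1)^{m-1}\le(2D)^m$ trees. Thus
\[
\sum_{\bs l}E|\Psi_{\bs l}|^2\le\Lambda\big(16D^4(1+4\log N)\Lambda\big)^m .
\]
By \eqref{eq:unorm} and the assumption on $M$, we conclude that
$E_0u^2\le\Lambda\sum_m2^{-m}\le2\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
By the choice of $C$ we may assume that $N$ is large. Put $h=H_i$, and note that $h\ge D/c$. Statistics
may ignore observations, so we may assume $n=\lfloor(2-\eps)h\log N\rfloor$. Fix $o\ge i$. We shall prove
\begin{equation}\label{eq:corr}
E\varphi_{J_o}\le CN^{-c}\sqrt{A_o},\qquad\text{where }
A_o=E\varphi_{J_o}^2+\frac1sE\sum_{k\notin S_0}\varphi_k^2 .
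\end{equation}
This gives
\[
E(\varphi_{J_o}-1)^2+\frac1sE\sum_{k\notin S_0}\varphi_k^2=1-2E\varphi_{J_o}+A_o\ge1-C^2N^{-2c},
\]
and summing over $o\ge i$ proves \eqref{eq:low}. To prove \eqref{eq:corr} we condition on additional
information in four stages.

\emph{Stage 1: blocks.} Attach to each $J_l$ a set of $N-1$ inactive indices, chosen disjointly and
uniformly at random, and call the resulting set of $N$ indices block $l$. Given the blocks, the positions
are independent and uniform within them. Since $(N-1)/(p-s)\le1/s$,
\begin{equation}\label{eq:blocknorm}
E\sum_{k\in\text{block }o}\varphi_k^2\le A_o .
\end{equation}
Disclose the blocks, the response, the positions $J_1,\dots,J_{i-1}$ and all columns outside the blocks
$l\ge i$. Rescale so that $R_i=1$, and let $\theta=(\theta_l)_{l\ge i}$. Then $\|\theta\|<1$ and
$\theta_l^2\le1/h$. The residual $Y'=Y-\sum_{l<i}\theta_lX_{J_l}$ is $N(0,I_n)$. Given $Y'$, the columns
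$X_{J_l}$ with $l\ge i$ are Gaussian with means $\theta_lY'$ and covariance $\Sigma\otimes I_n$, where
$\Sigma=I-\theta\theta^T$. Rotate all columns so that $Y'$ points along the first axis.

\emph{Stage 2: marginal correlations.} Let $\tau^2=\eps/8$. The first coordinates of the columns $X_{J_l}$
can be written as $\|Y'\|\theta+\sqrt{1-\tau^2}\,\gamma'+\tau\gamma''$, with independent
$\gamma',\gamma''\sim N(0,\Sigma)$. Disclose $\gamma'$ and put
\[
a_l=\|Y'\|\theta_l+\sqrt{1-\tau^2}\,\gamma_l',\qquad\phi_l(x)=(a_l+\tau x_1,x_2,\dots,x_n).
\]
Then $X_{J_l}=\phi_l(U_l)$, where $(U_l)\sim N(0,\Sigma\otimes I_n)$ is independent of everything
disclosed so far.

\emph{Stage 3: competitors.} The ratio of the $N(0,1)$ density to the $N(a_l,\tau^2)$ density has minimum
\[
\rho_l=\tau\exp\Big(-\frac{a_l^2}{2(1-\tau^2)}\Big).
\]
So each inactive column of block $l$ can be generated as follows. With probability $\rho_l$ it is a
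\emph{competitor}, equal to $\phi_l(W)$ for an independent $W\sim N(0,I_n)$. Otherwise it is drawn from the
normalized remainder of the $N(0,I_n)$ law.

Let $M=\lfloor N^{\eps/16}\rfloor$, and call a block \emph{open} if it has fewer than $M$ competitors.
Except with probability $CN^{-c}$, we have $\|Y'\|^2\le(1+\eps/8)n$ and
$|\gamma_l'|\le(\eps/32)\sqrt{\log N}$. In that case $a_l^2\le(2-\eps/2)\log N$, and so
$\rho_l\ge\tau N^{-1+\eps/8}$. Chebyshev's inequality for the binomial law now gives
\begin{equation}\label{eq:open}
P(\text{block $l$ is open})\le CN^{-c}\qquad(l\ge i).
\end{equation}
Disclose the set $O$ of open blocks. In every other block choose $M$ competitors uniformly at random.
Disclose the unordered set formed by their positions and $J_l$, and all columns outside this set. By
symmetry, $J_l$ remains uniform on these $M+1$ positions. Everything disclosed so far is independent of
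$(U_l)$.

\emph{Stage 4: open blocks.} Disclose the position and all columns of each open block. Put
\[
x=\sum_{l\in O}\theta_l^2,\qquad\mu=-\frac{\sum_{l\in O}\theta_lU_l}{\sqrt{1-x}},\qquad
v_l=\frac{\theta_l}{\sqrt{1-x}}\quad(l\ge i,\ l\notin O).
\]
By Gaussian conditioning, the undisclosed $U_l$ have means $v_l\mu$ and covariance $(I-vv^T)\otimes I_n$,
and $\|v\|\le1$. Given $O$, we have $\mu\sim N(0,xI_n)$. By \eqref{eq:open}, $Ex\le CN^{-c}$, and hence
$E\|\mu\|^2\le ChN^{-c}\log N$. So, after decreasing $c$, the event
\[
\mathcal A=\{o\notin O,\ x\le1/2,\ \|\mu\|^2\le h/2\}
\]
has probability at least $1-CN^{-c}$.

On $\mathcal A$, apply $\phi_l^{-1}$ to the undisclosed columns of each block. Their conditional law is
exactly that of Lemma~\ref{lem:cluster}. Conditionally, each $\varphi_k$ is still a sum of square-integrable
functions of at most $D$ of them. If the constant $c$ in the bound on $D$ is small enough and $N$ is large,
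then $D\le h/16$, $D^4\le M^{1/4}$ and $\Lambda\le M^{1/4}$, so the lemma applies. Outside $\mathcal A$ we
use the Cauchy--Schwarz inequality. With \eqref{eq:blocknorm} and Jensen's inequality we obtain
\[
E\varphi_{J_o}\le\Big(\sqrt2\,M^{-3/8}+P(\mathcal A^c)^{1/2}\Big)\sqrt{A_o},
\]
which is \eqref{eq:corr}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:it}]
Let $i$ attain the maximum in $G$, and put $k=s-i+1$. The variables $\gamma_j=X_j^T\xi/\|\xi\|$ are
independent $N(0,1)$. With probability tending to one, the following three statements hold.
\begin{enumerate}
\item[(i)] Some $j\in\{J_i,\dots,J_s\}$ has
$-\mathrm{sign}(\beta_j)\gamma_j\ge\sqrt{2\log k}-(\eps/10)\sqrt{2\log p}$.
\item[(ii)] For either sign, at least $p^c$ inactive $j'$ have $\pm\gamma_{j'}\ge(1-\eps/10)\sqrt{2\log p}$.
\item[(iii)] $\|\xi\|^2=(1+o(1))n$, and $\|X_j-X_{j'}\|^2\le(2+o(1))n$ for all pairs.
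\end{enumerate}
Take $j$ from (i) and $j'$ from (ii) with the sign of $\beta_j$. Moving the coefficient from $j$ to $j'$
changes the log-likelihood by
\[
\frac{\beta_j}\sigma\|\xi\|(\gamma_{j'}-\gamma_j)-\frac{\beta_j^2}{2\sigma^2}\|X_j-X_{j'}\|^2 .
\]
This is positive, because $\sqrt n\,|\beta_j|/\sigma\le(1-\eps/4)(\sqrt{2\log p}+\sqrt{2\log k})$.

Given the data, call a placement \emph{dominated} if at least $p^c$ moves of a single coefficient to an
unused position increase its likelihood. We have shown that the true placement is dominated with probability
tending to one. A placement with active set $\hat S$ is determined by $\hat S$ and the result of any such
move. Since the prior is uniform, the dominated placements with active set $\hat S$ have total posterior
probability at most $p^{-c}$. Hence $P(\hat S=S_0)\le p^{-c}+o(1)$.
\end{proof}

{\footnotesize
\begin{thebibliography}{99}
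\setlength{\itemsep}{0pt}

\bibitem[Arpino and Venkataramanan(2023)]{AV}
Arpino, G. and R. Venkataramanan (2023). Statistical-computational tradeoffs in mixed sparse linear
regression. \emph{Conference on Learning Theory}.

\bibitem[Bandeira et~al.(2022)]{FP}
Bandeira, A.~S., A. El~Alaoui, S.~B. Hopkins, T. Schramm, A.~S. Wein, and I. Zadik (2022). The
Franz--Parisi criterion and computational trade-offs in high dimensional statistics. \emph{Advances in
Neural Information Processing Systems 35}.

\bibitem[B\"uhlmann et~al.(2010)]{BKM}
B\"uhlmann, P., M. Kalisch, and M.~H. Maathuis (2010). Variable selection in high-dimensional linear
models: partially faithful distributions and the PC-simple algorithm. \emph{Biometrika 97}.

\bibitem[Butucea et~al.(2018)]{BNST}
Butucea, C., M. Ndaoud, N.~A. Stepanova, and A.~B. Tsybakov (2018). Variable selection with Hamming
loss. \emph{Annals of Statistics 46}.

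\bibitem[Chen and Chen(2008)]{Chen}
Chen, J. and Z. Chen (2008). Extended Bayesian information criteria for model selection with large model
spaces. \emph{Biometrika 95}.

\bibitem[Donoho and Tanner(2009)]{DT}
Donoho, D.~L. and J. Tanner (2009). Counting faces of randomly projected polytopes when the projection
radically lowers dimension. \emph{Journal of the American Mathematical Society 22}.

\bibitem[Efroymson(1960)]{Efr}
Efroymson, M.~A. (1960). Multiple regression analysis. In \emph{Mathematical Methods for Digital
Computers}. Wiley.

\bibitem[Fletcher et~al.(2009)]{FRG}
Fletcher, A.~K., S. Rangan, and V.~K. Goyal (2009). On-off random access channels: a compressed sensing
framework. arXiv:0903.1022.

\bibitem[Foster et~al.(2015)]{FKT}
Foster, D., H. Karloff, and J. Thaler (2015). Variable selection is hard. \emph{Conference on Learning
Theory}.

\bibitem[Gamarnik and Zadik(2018)]{GZ18}
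Gamarnik, D. and I. Zadik (2018). High dimensional linear regression using lattice basis reduction.
\emph{Advances in Neural Information Processing Systems 31}.

\bibitem[Gamarnik and Zadik(2022)]{GZ22}
Gamarnik, D. and I. Zadik (2022). Sparse high-dimensional linear regression. Estimating squared error and
a phase transition. \emph{Annals of Statistics 50}.

\bibitem[Hopkins(2018)]{Hop}
Hopkins, S.~B. (2018). \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell
University.

\bibitem[Joseph(2013)]{Joseph}
Joseph, A. (2013). Variable selection in high dimensions with random designs and orthogonal matching
pursuit. \emph{Journal of Machine Learning Research 14}.

\bibitem[Joseph and Barron(2014)]{JB}
Joseph, A. and A.~R. Barron (2014). Fast sparse superposition codes have near exponential error
probability for $R<\mathcal C$. \emph{IEEE Transactions on Information Theory 60}.

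\bibitem[Kunisky(2024)]{Kun}
Kunisky, D. (2024). Low coordinate degree algorithms I: universality of computational thresholds for
hypothesis testing. arXiv:2403.07862.

\bibitem[Ndaoud and Tsybakov(2020)]{NT}
Ndaoud, M. and A.~B. Tsybakov (2020). Optimal variable selection and adaptive noisy compressed sensing.
\emph{IEEE Transactions on Information Theory 66}.

\bibitem[Penrose(1967)]{Pen}
Penrose, O. (1967). Convergence of fugacity expansions for classical systems. In \emph{Statistical
Mechanics: Foundations and Applications}. Benjamin.

\bibitem[Reeves et~al.(2019)]{RXZ}
Reeves, G., J. Xu, and I. Zadik (2019). The all-or-nothing phenomenon in sparse linear regression.
\emph{Conference on Learning Theory}.

\bibitem[Rosenthal(1970)]{Ros}
Rosenthal, H.~P. (1970). On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random
variables. \emph{Israel Journal of Mathematics 8}.

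\bibitem[Schramm and Wein(2022)]{SW}
Schramm, T. and A.~S. Wein (2022). Computational barriers to estimation from low-degree polynomials.
\emph{Annals of Statistics 50}.

\bibitem[Sohn and Wein(2025)]{SoW}
Sohn, Y. and A.~S. Wein (2025). Sharp phase transitions in estimation with low-degree polynomials.
\emph{ACM Symposium on Theory of Computing}.

\bibitem[Staerk et~al.(2021)]{SKN}
Staerk, C., M. Kateri, and I. Ntzoufras (2021). High-dimensional variable selection via low-dimensional
adaptive learning. \emph{Electronic Journal of Statistics 15}, 830--879.

\bibitem[Tian and Feng(2021)]{TF}
Tian, Y. and Y. Feng (2021). RaSE: a variable screening framework via random subspace ensembles.
arXiv:2102.03892.

\bibitem[Vershynin(2018)]{Ver}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wainwright(2009)]{Wain}
Wainwright, M.~J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using
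$\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Transactions on Information Theory 55}.

\bibitem[Zhang(2011)]{Zhang}
Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations.
\emph{IEEE Transactions on Information Theory 57}.

\end{thebibliography}}

\end{document}
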